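# When scenario decomposition of a linear mixed-integer stochastic program has no duality gap

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study linear mixed-integer multistage stochastic programs on finite scenario trees. We ask for which rational constraint matrices the Lagrangian relaxation of nonanticipativity has no duality gap, whatever the tree, the costs and the two-sided constraint bounds. When information may arrive between any two scalar decisions, we give a complete answer by a finite elimination test, which is polynomial for pure integer models. If the test succeeds, every relaxed solution is the mean of a randomized feasible policy constructed online. If it fails, some problem with complete recourse has a gap. The class obtained contains matrices with arbitrarily large subdeterminants, and we determine which of its members have a gap under nodal decomposition. For vector-valued decisions with variable bounds we prove a necessary condition. If the relaxation always yields the convex hull of the feasible policies, then every proper cost-to-go function is a sum of convex functions of continuous states and $L^\natural$-convex functions of integer states.

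**Key words:** Stochastic programming, mixed-integer, Lagrangian relaxation, duality gap, decomposition, discrete convexity

**MSC:** 90C15, 90C11, 90C46

## 1 Introduction

Let $\mathcal F_1\subseteq\dots\subseteq\mathcal F_T$ be a filtration of a finite probability space, with $\mathcal F_1$ trivial. At stage $t$ a decision $x_t$ is chosen in a set $G_t$, which is a product of copies of $\mathbb Z$ and $\mathbb R$. Let $A_t$ be a finite nonempty set of rational linear forms in $x_1,\dots,x_t$, each depending on $x_t$. We call these forms *rows*, and we consider the problem

$$\min\ \mathbb E\Big[\sum_{t=1}^T c_t\cdot x_t\Big] \tag{1}$$

subject to

$$l_a\le a(x_1,\dots,x_t)\le u_a,\qquad a\in A_t,\ t=1,\dots,T, \tag{2}$$

$$x_t\in G_t,\qquad x_t=\mathbb E[x_t\mid\mathcal F_t],\qquad t=1,\dots,T. \tag{3}$$

The costs $c_t$ and the bounds $l_a,u_a$, $a\in A_t$, are $\mathcal F_t$-measurable. Infinite bounds switch a row off, so random matrices with finitely many realizations are included.

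Scenario decomposition dualizes the nonanticipativity equations in (3), see [3]. Nodal decomposition dualizes the rows that link different stages. Dentcheva and Römisch [6] proved that the first bound is never worse than the second. To compare it with the decomposition into system components, they used the condition, taken from [9], that convexification commutes with the relaxed constraints. They did not determine which models satisfy this condition for nonanticipativity. That is the question of this paper.

The gap need not vanish as the number of scenarios grows, see [1, 16]. Random two-stage packing problems are analyzed in [7]. For binary problems the gap can be closed by dualizing additional nonlinear constraints, possibly exponentially many [4]. For the classical dual, the closest results are those of [13, 17], which give sufficient conditions for total unimodularity of the extensive form. In that case even the linear relaxation is exact, so those results do not distinguish scenario from nodal decomposition.

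As in the theorem of Hoffman and Kruskal [12], we fix the matrix and let all other data vary. Bounds on single variables are data too. Thus we do not classify models whose exactness depends on particular bounds, such as $0\le x\le1$.

Our main result, Theorem 3.2, concerns scalar decisions. Since a tree need not branch at every stage, this means that we require exactness for every information structure compatible with a given order of the variables. The theorem characterizes the matrices without duality gap by an elimination test. Necessity is proved in Section 4. Sufficiency is proved in Section 5 by a rounding procedure that uses neither the costs nor the future; rounding of this kind is studied for matchings in [2]. Section 6 identifies the models for which scenario decomposition is exact and nodal decomposition is not.

Section 7 treats vector-valued decisions. There we obtain a sufficient condition and a necessary condition, but not a characterization. The necessary condition says that cost-to-go functions are composed of convex and $L^\natural$-convex functions. The latter are a familiar tool in stochastic inventory theory [15, 20]. In deterministic optimization they form only one of many classes of discrete convexity [5].

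## 2 Lagrangian relaxations and their convex equivalents

Put $G=G_1\times\dots\times G_T$. A *model* consists of $G$ and the rows. An *instance* of the model consists of a finite tree, positive node probabilities $\pi_n$, costs $c_n$, and bounds $l_{n,a},u_{n,a}$ for $a\in A_{t(n)}$. Here $t(n)$ is the stage of node $n$, and all leaves have stage $T$.

For a policy $x=(x_n)$, let $x_{[n]}$ be the sequence of decisions on the path to $n$. Let $X_n\subseteq G_1\times\dots\times G_{t(n)}$ consist of the histories satisfying all constraints on this path. The problem is to minimize $\sum_n\pi_nc_n\cdot x_n$ over

$$\mathcal X=\{x:\ x_{[n]}\in X_n\text{ for all leaves }n\}.$$

The range $a(G)$ of a row is either $\mathbb R$ or a discrete subgroup of $\mathbb R$. We always round finite bounds inward to $a(G)$, which does not change the sets $X_n$.

**Lemma 2.1** ([14]) *Let $P$ be a polyhedron defined by a rational matrix. The convex hull of its mixed-integer points, if nonempty, is a polyhedron with the same recession cone as $P$.*

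The right-hand side may be real, since the usual proof needs only integral generators of the recession cone. In particular, finite infima of linear functions are attained. Also, an affine space with rational directions is the convex hull of its mixed-integer points if it contains one.

For a leaf $n$, let $c^n$ be the sequence of costs along its path. The dual functional of scenario decomposition is

$$D^{na}(\mu)=\sum_{n\text{ leaf}}\ \inf_{y\in X_n}(\pi_nc^n+\mu^n)\cdot y,$$

where $\sum_n\mu^n\cdot x_{[n]}=0$ for all real policies $x$. Suppose that the instance has a finite optimal value. By Lemma 2.1 and linear programming duality, $\sup D^{na}$ is then the minimum of the objective over

$$C^{na}=\{x:\ x_{[n]}\in\operatorname{conv}X_n\text{ for all leaves }n\},$$

see [3, 6, 8]. For scalar decisions, the nodal bound is likewise the minimum over the linear relaxation $C^d$. We have

$$\operatorname{conv}\mathcal X\subseteq C^{na}\subseteq C^d.$$

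**Definition 2.2** *Scenario decomposition is exact for a model if $C^{na}=\operatorname{conv}\mathcal X$ for all its instances. Exactness of nodal decomposition is defined in the same way with $C^d$.*

We also need some discrete convexity. Let $H$ be $\mathbb Z$ or $\mathbb R$. A function $\psi:H^J\to\mathbb R$ is *$L^\natural$-convex* if $(w,\alpha)\mapsto\psi(w-\alpha\mathbf 1)$ is submodular on $H^J\times H$. This class is closed under sums and contains the convex functions of a single coordinate. The infimum of a submodular function over one coordinate, if finite, is submodular [18]. For $H=\mathbb Z$, $L^\natural$-convexity is equivalent to

$$\psi(w)+\psi(w')\ge\psi\Big(\Big\lfloor\frac{w+w'}2\Big\rfloor\Big)+\psi\Big(\Big\lceil\frac{w+w'}2\Big\rceil\Big)\quad\text{for all }w,w', \tag{4}$$

see [15, Chapter 7]. We use (4) as the definition when the value $+\infty$ is allowed.

## 3 The elimination test

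In Sections 3–6 every $G_t$ is $\mathbb Z$ or $\mathbb R$, and we call the stage *integer* or *continuous* accordingly. The *index* of a nonzero form is the last stage on which it depends. A form of index $t$ is *normalized* if the coefficient of $x_t$ is $1$. We normalize all rows.

We construct sets $K_t$ of normalized forms of index $t$, called *kinks*. Initially they are empty. For $t=T,\dots,1$, put $S_t=A_t\cup K_t$. For every pair of distinct forms $a,b\in S_t$, write

$$a-b=mk,\qquad m\ne0,\quad k\text{ normalized of index }s<t, \tag{5}$$

and add $k$ to $K_s$. We say that the pair *generates* $k$. This is Fourier–Motzkin elimination without right-hand sides. A form may be both a row and a kink.

**Definition 3.1** *A pair of distinct forms in $S_t$ is critical if both are kinks, or if one of them is generated by a critical pair.*

This is a backward recursion in $t$. The test consists of two conditions:

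**(C1)** $a(G)=G_t$ for every $t$ and every $a\in S_t$.

**(C2)** $(a-b)(G)=G_t$ for every $t$ and every critical pair $a,b\in S_t$.

Condition (C1) is automatic at a continuous stage. At an integer stage it says that the forms have integer coefficients and involve no continuous variable. Given (C1), the equation in (C2) says that $G_s=G_t$ in (5), and that $m=\pm1$ if these stages are integer.

**Theorem 3.2** *For a model with scalar decisions the following are equivalent.*

*(a) Scenario decomposition is exact.*

*(b) $\sup D^{na}$ equals the optimal value for every instance with finite optimal value.*

*(c) Statement (b) holds for the instances in which all upper bounds are $+\infty$.*

*(d) Conditions (C1) and (C2) hold.*

*In this case every $\bar x\in C^{na}$ is the mean of a random feasible policy whose rule at a node uses only the bounds, the values of $\bar x$, and the previous decisions on the path to that node. If all stages are integer, (d) can be checked in polynomial time.*

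The implications (a)⇒(b)⇒(c) are clear. The instances in (c) have complete recourse, since a sufficiently large $x_t$ is always feasible.

**Example 3.3** Give each stage $t\ge2$ a parent $\sigma(t)<t$. Let the rows be the forms $x_t$ and finitely many forms $x_t-mx_{\sigma(t)}$. If $t$ is integer, require that $\sigma(t)$ is an integer stage and that $m\in\mathbb Z$. All kinks are coordinate forms, so there is no critical pair, and scenario decomposition is exact. This covers an integer stock with a random integer growth factor, random capacities and bounded adjustments. The subdeterminants can be exponential in $T$.

**Example 3.4** Take four integer variables, all coordinate rows, and the rows $x_2-2x_1$ and $x_4-x_2$.

If we add the row $x_4-x_1$, the only critical pair is $\{x_2,\ x_2-x_1\}$, and the test succeeds.

If we add $x_4-x_3$ instead, the critical pair $\{x_3,\ x_3-x_2\}$ generates $x_2$. Then $\{x_2,\ x_2-2x_1\}$ is critical and violates (C2).

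The simplest violation of (C1) is a row $x_2+x_1$ with $x_1$ continuous and $x_2$ integer. It gives the mixing sets of [10].

## 4 Necessity of the test

A *system* on a tree assigns to each node $n$ finitely many equations $a(x_{[n]})=\beta$ with $a\in S_{t(n)}$. Each equation is labeled as a row equation or a kink equation. Either label may be chosen if $a$ is both a row and a kink.

The system is *locally solvable* if, for every node $n$, the row equations on the path to $n$ have a mixed-integer solution, and still have one when any single kink equation of $n$ is added.

**Lemma 4.1** *Assume (c), and assume (C1) at all stages after $s$. Consider a locally solvable system whose kink equations have index at least $s$. If it has a real solution, then it has a mixed-integer solution.*

**Proof:** We first remove the kink equations. Consider an equation $k(x)=\beta$ at node $n$, where $k$ is generated by $a,b\in S_t$. Choose $x^0\in G$ with $k(x^0)=\beta$. Delete the equation and attach to $n$ a new path down to stage $T$. At its node of stage $t$, impose

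$$a(x)=a(x^0),\qquad b(x)=b(x^0).$$

These equations imply the deleted one. Conversely, a history satisfying the deleted equation extends to a solution of both: set the intermediate decisions to zero and solve the first equation for $x_t$. By (C1) at stage $t$, this extension is mixed-integer if the history is.

Thus real and mixed-integer solvability are unchanged, and local solvability is preserved. Each replacement increases the index, so the process ends with row equations only.

Now replace every equation $a(x)=\beta$ by $a(x)\ge\beta$, switch off all other bounds, and minimize the sum of the slacks. Up to a constant in the objective, this is an instance as in (c), with a finite nonnegative optimal value.

Along each scenario the equations have a mixed-integer solution. By Lemma 2.1, each of their real solutions is a convex combination of mixed-integer ones. Hence a real solution of the whole system belongs to $C^{na}$, and the dual bound is zero. By (c) the optimal value is zero. It is attained, and an optimal policy solves the system. □

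**Proposition 4.2** *Statement (c) implies (C1) and (C2).*

**Proof:** Suppose that (C1) fails, and let $t$ be the last stage at which it does. Then $G_t=\mathbb Z$, and some $a=x_t-p\in S_t$ satisfies $p(x^0)\notin\mathbb Z$ for some $x^0\in G$. Take two nodes of stage $t$ with the same predecessor. Impose $a(x)=0$ at one and $a(x)=-p(x^0)$ at the other. This system is locally solvable and has a real solution. A mixed-integer solution would make both $p(x)$ and $p(x)-p(x^0)$ integers, which is impossible. This contradicts Lemma 4.1, so (C1) holds.

Suppose that (C2) fails, and choose a violating critical pair of largest index. By Definition 3.1 it is the last member of a sequence of critical pairs

$$(a_0,b_0),\dots,(a_h,b_h)\quad\text{of indices}\quad t_0>\dots>t_h,$$

where $a_0,b_0$ are kinks and $a_{j-1}-b_{j-1}=m_ja_j$ for $j\ge1$. All pairs but the last satisfy (C2). Therefore all $G_{t_j}$ equal the same set $H$, and $m_j=\pm1$ if $H=\mathbb Z$.

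Fix $\beta\in H$. On a single path impose

$$b_j(x)=0\quad(j=0,\dots,h),\qquad a_0(x)=\beta,$$

labeling both equations of index $t_0$ as kink equations. By (C1), a subsystem with at most one equation of each index can be solved in $G$ by forward substitution. Thus the system is locally solvable.

Under the equations $b_j(x)=0$ we have

$$a_0(x)=m_1\cdots m_h\,(a_h-b_h)(x).$$

The nonzero form $a_h-b_h$ has index less than $t_h$, so the system has a real solution. Lemma 4.1 gives $\beta\in m_1\cdots m_h(a_h-b_h)(G)$. As $\beta$ was arbitrary, $H\subseteq(a_h-b_h)(G)$. The reverse inclusion follows from (C1), a contradiction. □

If the coordinate forms are rows, an instance with a gap can also be given compact feasible sets. Add bounds wide enough to retain an optimal policy and the finitely many scenario solutions that represent a relaxed optimum.

## 5 Sufficiency of the test

Assume (C1) and (C2) throughout this section. We shall round a point of $C^{na}$ so that, among all feasible distributions with the same mean, ours minimizes the expectation of every function in a suitable class.

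### 5.1 A class of cost-to-go functions

**Lemma 5.1** *(i) If $s$ is an integer stage, then $K_s$ is linearly independent.*

*(ii) Let $Y\subseteq S_t$ have at least two elements, and let $s$ be the largest index of a difference of two of them. Then all these differences lie in the span of $K_s$. If $s$ is integer, there is $a_0\in Y$ such that either*

$$Y\subseteq a_0+\mathbb Rk\quad\text{for some }k\in K_s, \tag{6}$$

*or*

$$Y=\{a_0\}\cup\{a_0+mk:\ k\in J\}\quad\text{for some }J\subseteq K_s,\ m\neq0. \tag{7}$$

**Proof:** Call the coefficient of $x_s$ the height of a form. Two elements of $Y$ with different heights differ by a multiple of an element of $K_s$. Two elements of equal height can be compared through an element of another height. This proves the assertion about the span.

Suppose that $K_s$ is linearly independent. If three elements of $Y$ have distinct heights, their cyclic differences are nonzero multiples of elements of $K_s$ and sum to zero. Hence they are multiples of the same kink. Any further element of $Y$ differs in height from two of these three, so it lies on the same line. This gives (6).

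Otherwise there are exactly two heights. If both were taken at least twice, the four differences would give

$$k_{11}+k_{22}=k_{12}+k_{21},\qquad k_{ij}\in K_s,\quad k_{11}\notin\{k_{12},k_{21}\},$$

contrary to independence. Hence one height is taken by a single form $a_0$, and (7) follows.

It remains to prove (i), which we do by induction. Let $t$ be integer with $|K_t|\ge2$. By (C1), the differences of elements of $K_t$ have earlier integer stages as indices. So the preceding argument applies to $Y=K_t$. In case (6), condition (C2) makes every nonzero difference equal to $\pm k$, whence $|K_t|=2$. In both cases $K_t$ is affinely independent. Its elements have the same leading coefficient $1$, so they are linearly independent. □

For pure integer models, Lemma 5.1 is close in spirit to Ziegler's theorem that supersolvable binary matroids without a Fano plane are graphic [19].

Write $\kappa_s(x)=(k(x))_{k\in K_s}$. Call $\psi:G_s^{K_s}\to\mathbb R$ *admissible at stage $s$* if it is Lipschitz, and is convex for continuous $s$ and $L^\natural$-convex for integer $s$. Let $\mathcal K_t$ consist of all functions

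$$h(x)+\sum_{s\le t}\psi_s(\kappa_s(x)),\qquad x\in G_1\times\dots\times G_t,$$

with $h$ affine and $\psi_s$ admissible. The class $\mathcal K_0$ consists of the constants.

**Lemma 5.2** *Let $\psi$ be admissible at stage $t$, and let $\varphi_a:\mathbb R\to\mathbb R$, $a\in S_t$, be convex and Lipschitz. If*

$$W(x)=\inf_{y\in G_t}\Big\{\psi(\kappa_t(x,y))+\sum_{a\in S_t}\varphi_a(a(x,y))\Big\}$$

*is finite at some point, then $W\in\mathcal K_{t-1}$.*

**Proof:** If $|S_t|=1$, then $W$ is constant by (C1). Otherwise apply Lemma 5.1 to $Y=S_t$. Take $a_0$ from that lemma if $s$ is integer, and arbitrarily in $S_t$ otherwise.

Write the expression in braces as $F((a(x,y))_{a\in S_t})$, with the coordinate $a_0$ first. By (C1),

$$W(x)=g\big(((a-a_0)(x))_{a\ne a_0}\big),\qquad g(w)=\inf_{\eta\in G_t}F(\eta,\eta\mathbf 1+w).$$

Since $F$ is Lipschitz, $g$ is finite and Lipschitz. If $t$ is continuous, $g$ is convex.

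Suppose that $s$ is continuous. Then $t$ is continuous by (C1). All $a-a_0$ lie in the span of $K_s$, so $W$ is a convex Lipschitz function of $\kappa_s(x)$.

Suppose that $s$ is integer. We claim that $F$ is $L^\natural$-convex. This is clear if $t$ is integer. If $t$ is continuous, no difference of elements of $S_t$ involves a continuous variable. Then (C2) gives $|K_t|\le1$, and $F$ is separable convex. This proves the claim. The identity

$$g(w-\alpha\mathbf 1)=\inf_{\beta\in G_t}F\big((\alpha,w)-\beta\mathbf 1\big)$$

now shows that $g$ is $L^\natural$-convex.

In case (7) we have $m\in G_t$. Multiplication by $m$ preserves or interchanges the two lattice operations, so $w\mapsto g(mw)$ is $L^\natural$-convex on $\mathbb Z^J$.

In case (6) write $a-a_0=m_ak$, with $m_a\in G_t$. The function $j\mapsto g((m_aj)_a)$ is convex on $\mathbb Z$. This follows from (4) if $t$ is integer, and from convexity of $g$ otherwise.

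In both cases $W$ is an admissible function of $\kappa_s(x)$. □

### 5.2 Online rounding

All random variables below take finitely many values. The *oscillation* of such a variable is its largest value minus its smallest. Put $\delta_t=1$ for integer stages and $\delta_t=0$ for continuous stages.

The next lemma provides target decisions that are optimal for all admissible functions at once, after a suitable linear term is subtracted.

**Lemma 5.3** *Let $x$ be a random element of $G_1\times\dots\times G_{t-1}$. Assume that $(k-k')(x)$ has oscillation at most $\delta_t$ for all $k,k'\in K_t$. Then there are $G_t$-valued random variables $\tau_\theta$, $\theta\in\mathbb R$, with the following properties.*

*(i) $\mathbb E\,h(x,\tau_\theta)$ is continuous in $\theta$ for every continuous $h$, and $\tau_\theta\to\pm\infty$ uniformly as $\theta\to\pm\infty$.*

*(ii) For each $k\in K_t$, the variable $k(x,\tau_\theta)$ has oscillation at most $\delta_t$.*

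*(iii) For each $\theta$ and each admissible $\psi$ there is a constant $\lambda$ such that, in every realization, $\tau_\theta$ minimizes the convex function $y\mapsto\psi(\kappa_t(x,y))-\lambda y$ on $G_t$.*

**Proof:** If $K_t$ is empty, carry out the construction with $\{x_t\}$ in its place.

Let $t$ be continuous. Fix $k_0\in K_t$ and define $\tau_\theta$ by $k_0(x,\tau_\theta)=\theta$. By assumption, $\kappa_t(x,\tau_\theta)=w+\theta\mathbf 1$ with a deterministic vector $w$. For $\lambda$ take a subgradient of $\eta\mapsto\psi(w+\eta\mathbf 1)$ at $\theta$. All three properties follow.

Let $t$ be integer. Consider the vectors $\kappa_t(x,y)$ for all realizations of $x$ and all $y\in\mathbb Z$. The difference of two such vectors has integer coordinates that differ from each other by at most one. Hence it is nonnegative or nonpositive, and the vectors form a chain.

This chain is invariant under translation by $\mathbf 1$ and has a finite number $\ell$ of classes modulo $\mathbb Z\mathbf 1$. Enumerate it increasingly as $(w^i)_{i\in\mathbb Z}$. Then $w^{i+\ell}=w^i+\mathbf 1$.

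For $j\in\mathbb Z$, let $\tau_j$ be the unique $y$ with

$$\kappa_t(x,y)\in\{w^j,\dots,w^{j+\ell-1}\}.$$

For $j\le\theta<j+1$, use an independent coin to set $\tau_\theta=\tau_{j+1}$ with probability $\theta-j$, and $\tau_\theta=\tau_j$ otherwise. This gives (i). It also gives (ii), since $w^j\le\kappa_t(x,\tau_\theta)\le w^j+\mathbf 1$.

For $w\le w'$, the submodular inequality at $(w,0)$ and $(w',-1)$ reads

$$\psi(w+\mathbf 1)-\psi(w)\le\psi(w'+\mathbf 1)-\psi(w').$$

Thus $\Delta_i=\psi(w^i+\mathbf 1)-\psi(w^i)$ is nondecreasing in $i$. Put $\lambda=\Delta_j$. For $j\le i\le j+\ell$ we have $\Delta_{i-\ell}\le\lambda\le\Delta_i$. This is the optimality condition at $w^i$ along $w^i+\mathbb Z\mathbf 1$, which proves (iii). □

**Proposition 5.4** *Every $\bar x\in C^{na}$ is the mean of a random feasible policy, constructed as described in Theorem 3.2.*

**Proof:** For a node $n$, let $\mathcal M_n$ be the set of finitely supported probability measures on $X_n$ with mean $\bar x_{[n]}$. It is nonempty because $\bar x\in C^{na}$. If $n'$ is the predecessor of $n$, the marginal of each $\nu\in\mathcal M_n$ belongs to $\mathcal M_{n'}$.

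We construct the decisions from the root downward, maintaining three properties.

1. The history $x_{[n]}$ lies in $X_n$ and has mean $\bar x_{[n]}$.
2. If a kink $k$ of index $s\le t(n)$ is generated by a critical pair, then $k(x_{[n]})$ has oscillation at most $\delta_s$.
3. $\mathbb EV(x_{[n]})\le\int V\,d\nu$ for all $V\in\mathcal K_{t(n)}$ and all $\nu\in\mathcal M_n$.

Let $n$ have stage $t$. Write $x$ for the random history at its predecessor, which is empty at the root, and fix $\nu\in\mathcal M_n$. Property 2 and (C2) give

$$(a-b)(x)\text{ has oscillation at most }\delta_t\text{ for every critical pair }a,b\in S_t. \tag{8}$$

Write $a(x,y)=y-p_a(x)$, omit $n$ from the bounds, and put

$$L(x)=\max_{a\in A_t}\big(l_a+p_a(x)\big),\qquad U(x)=\min_{a\in A_t}\big(u_a+p_a(x)\big),$$

$$R(x,y)=\sum_{a\in A_t}\operatorname{dist}\big(a(x,y),[l_a,u_a]\big).$$

Finite values of $L$ and $U$ lie in $G_t$. Fix $a_0\in S_t$.

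*The feasible interval.* By Lemma 5.2, the nonnegative function $\inf_{y\in G_t}R(\cdot,y)$ belongs to $\mathcal K_{t-1}$. Its integral under $\nu$ is zero. Property 3 at the predecessor therefore gives $L(x)\le U(x)$ in every realization.

If some $l_a$ is finite, then

$$L(x)=p_{a_0}(x)+\inf_{y\in G_t}\Big\{a_0(x,y)+\sum_{a\in A_t}\big(l_a-a(x,y)\big)^+\Big\}.$$

Thus $L\in\mathcal K_{t-1}$, and $\mathbb EL(x)\le\int L\,d\nu\le\bar x_n$. The same argument applies to $-U$. Including the cases of infinite bounds, we obtain

$$\mathbb EL(x)\le\bar x_n\le\mathbb EU(x). \tag{9}$$

*The decision.* Every pair in $K_t$ is critical, so (8) allows us to apply Lemma 5.3. Set

$$x_n=\max\big\{L(x),\min\{\tau_\theta,U(x)\}\big\}. \tag{10}$$

By Lemma 5.3(i), the mean of (10) takes every finite value in $[\mathbb EL(x),\mathbb EU(x)]$ as $\theta$ varies. By (9) we may choose $\theta$ with $\mathbb Ex_n=\bar x_n$. This gives property 1.

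*Property 2.* Let $k\in K_t$ be generated by a critical pair. Then $\{k,a\}$ is critical for every $a\in A_t$ other than $k$. By (8), both $L(x)-p_k(x)$ and $U(x)-p_k(x)$, when finite, have oscillation at most $\delta_t$. So does $\tau_\theta-p_k(x)$, by Lemma 5.3(ii). Maxima and minima preserve this bound. Hence it holds for $k(x,x_n)=x_n-p_k(x)$.

*Property 3.* Affine functions have the same expectation under both distributions, and terms of earlier stages are covered by induction. It remains to treat $\psi\circ\kappa_t$ with $\psi$ admissible. Take $\lambda$ from Lemma 5.3(iii), and put

$$f(x,y)=\psi(\kappa_t(x,y))-\lambda a_0(x,y).$$

In every realization, $f(x,\cdot)$ is convex and is minimized at $\tau_\theta$. Consequently $x_n$ minimizes it over $[L(x),U(x)]\cap G_t$.

Let $M$ be a Lipschitz constant of $f$ in $y$, and define

$$W=\inf_{y\in G_t}\{f(\cdot,y)+MR(\cdot,y)\}.$$

In every realization $R(x,y)\ge\operatorname{dist}(y,[L(x),U(x)])$, so $W(x)=f(x,x_n)$. Lemma 5.2 gives $W\in\mathcal K_{t-1}$. Moreover $W\le f$ on $X_n$, where $R$ vanishes. Therefore

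$$\mathbb Ef(x,x_n)=\mathbb EW(x)\le\int W\,d\nu\le\int f\,d\nu.$$

The linear term $\lambda a_0$ has the same expectation on both sides. This proves property 3.

Use independent coins at different nodes. We obtain a finitely supported distribution on $\mathcal X$ with mean $\bar x$. The rule (10) uses only data on the path to $n$. □

**Proof of Theorem 3.2:** Proposition 4.2 gives (c)⇒(d). Proposition 5.4 gives (d)⇒(a) and the assertion about rounding.

Suppose that all stages are integer. Carry out the elimination, marking the kinks generated by critical pairs. Stop as soon as (C1) or (C2) fails, or $|K_t|>t$. By Lemma 5.1(i), the last event also shows that (d) fails. At most $(|A_t|+t)^2$ pairs are examined at stage $t$, and the largest absolute value of a coefficient at most doubles per stage. The running time is therefore polynomial. □

## 6 Scenario versus nodal decomposition

Nodal decomposition needs the equation in (C2) for all pairs, whether critical or not.

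**Theorem 6.1** *For a model with scalar decisions, nodal decomposition is exact if and only if (C1) holds and*

$$(a-b)(G)=G_t\quad\text{for all }t\text{ and all distinct }a,b\in S_t. \tag{11}$$

*Otherwise some instance with finite optimal value has a positive nodal duality gap.*

**Proof:** If (C1) fails, Theorem 3.2 gives a positive scenario gap, and hence a positive nodal gap.

Suppose that (C1) holds and (11) fails. Choose $\beta\in G_t\setminus(a-b)(G)$, and impose $a(x)=\beta$ and $b(x)=0$ at one node. This system has a real solution and no mixed-integer solution. Remove its kink equations as in Lemma 4.1. That step requires only (C1) and that each right-hand side lies in the range of its form, a property it preserves. The resulting problem of minimizing the total slack has nodal bound zero and a positive optimal value.

Conversely, assume (C1) and (11). Consider inequalities on a tree that bound forms of $S_t$ at nodes of stage $t$, with finite bounds in $G_t$. Eliminate the variable of a deepest node by the Fourier–Motzkin method. By (11), every resulting nonconstant inequality bounds a kink of some index $s$ by an element of $G_s$. We thus obtain inequalities of the same kind with one variable fewer. By (C1), each of their mixed-integer solutions extends to the eliminated variable.

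By induction, real solvability implies mixed-integer solvability. Thus every nonempty face of $C^d$ meets $\mathcal X$. Lemma 2.1 now gives $C^d=\operatorname{conv}\mathcal X$. □

**Corollary 6.2** *For scalar decisions, scenario decomposition is exact and nodal decomposition is not if and only if (C1) and (C2) hold and some noncritical pair violates (11).*

For instance, take integer variables with the rows $x_t$ and $x_t-2x_{t-1}$. By Example 3.3, the scenario gap is zero on every tree. For even $T$, impose $x_{2j}\ge0$ and $x_{2j}-2x_{2j-1}\ge-1$, and minimize $\sum_j(x_{2j}-x_{2j-1})$. The optimal value is $0$, whereas the nodal bound is $-T/4$.

## 7 Vector-valued decisions and loosely coupled systems

We return to general $G_t$. We assume that every coordinate form is a row, and call these the *unit rows*.

Ordering the coordinates within each stage produces a model with scalar decisions. Every instance of the original model is an instance of the new one, with some nodes that do not branch. Hence scenario decomposition is exact whenever the test succeeds for some such order. We now prove a necessary condition that does not depend on an order.

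Fix a subtree rooted at stage $t\ge2$. Let $y$ collect its decisions, and let $x\in\Gamma=G_1\times\dots\times G_{t-1}$ be the preceding history. The rows at its nodes have the form $a_e(x)+w_e(y)$. Its *cost-to-go function* $V(x)$ is the infimum of its expected cost over the feasible mixed-integer $y$.

Join two coordinates of $y$ if they occur in a common row, and call the connected components *blocks*. The problem defining $V$ separates over the blocks.

**Theorem 7.1** *Assume that every coordinate form is a row and that scenario decomposition is exact in the sense of Definition 2.2. If $V$ is finite at some point, then*

$$V(x)=\sum_{B}\psi_B(M_Bx),\qquad x\in\Gamma,$$

*where the sum is over the blocks and the linear maps $M_B$ do not depend on costs or bounds. For each block there is $k\ge0$ such that either*

*(i) $M_B(\Gamma)=\mathbb R^k$ and $\psi_B$ is polyhedral convex, or*

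*(ii) $M_B(\Gamma)=\mathbb Z^k$ and $\psi_B$ is $L^\natural$-convex.*

Step 2 below follows the connection between intersections and unimodularity in [5]. Step 3 uses the classical maximality of complete difference systems [11], whose short proof we include.

**Proof:** *Step 1: an intersection property.* Choose bounds on the subtree and a linear function of $(x,y)$ that attains its minimum over the mixed-integer solutions. Call the projection of the set of minimizers onto $\Gamma$ a *contact set*. For contact sets $Z_1,\dots,Z_h$ we claim that

$$\bigcap_j\operatorname{conv}Z_j\ne\emptyset\quad\Longrightarrow\quad\bigcap_jZ_j\ne\emptyset. \tag{12}$$

Attach $h$ copies of the subtree, with the respective bounds, to the end of an unconstrained path of $t-1$ nodes. A common point of the convex hulls extends to a point of $C^{na}$ at which all $h$ linear functions have their minimal values. This point is a convex combination of feasible policies. Each policy with positive weight minimizes all $h$ functions, which proves (12).

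*Step 2: circuit forms.* Fix a block, and consider the dependencies $\sum_ez_ew_e=0$ among its rows. If $z\ne0$ has minimal support and $r=\sum_ez_ea_e\ne0$, call $r$ a *circuit form*. We identify proportional circuit forms.

Given $x^0\in\Gamma$, impose the rows in the support of $z$ as equations satisfied by $(x^0,0)$. Switch off all other rows and use the zero objective. By Lemma 2.1, the resulting contact set has convex hull $\{x:r(x)=r(x^0)\}$. Hence (12) implies:

**(U)** If a system $r_j(x)=\beta_j$, with circuit forms $r_j$ and $\beta_j\in r_j(\Gamma)$, has a real solution, then it has a solution in $\Gamma$.

Let $D$ be the space of forms that involve only integer variables. Let $C$ be the span of the circuit forms outside $D$. By (U), every real point agrees on all of $C$ with some point of $\Gamma$. Thus each nonzero form in $C$ maps $\Gamma$ onto $\mathbb R$, and $C\cap D=\{0\}$.

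Scale the circuit forms in $D$ to have range $\mathbb Z$. Suppose that one of them equals $\sum_j\alpha_jr_j$, with independent circuit forms $r_j\in D$. By (U), every $\alpha_j$ is an integer. If $\alpha_j\neq0$, exchanging the given form with $r_j$ shows that $1/\alpha_j$ is an integer too. Therefore

$$\alpha_j\in\{0,1,-1\}. \tag{13}$$

*Step 3: the circuit forms of a block.* Let $E$ be a set of non-unit rows that is connected through shared coordinates of $y$. Let $Q(E)$ be the set of circuit forms obtained from $E$ and the unit rows. Every nonzero $a_e$, $e\in E$, belongs to $Q(E)$, and these forms span it.

We claim that $Q(E)$ is not covered by two proper subspaces $H_1,H_2$ of its span. Take a shortest sequence $e_1,\dots,e_h$ in $E$ such that $a_{e_1}\notin H_1$, $a_{e_h}\notin H_2$, and $e_j,e_{j+1}$ share a coordinate $y_j$ for each $j<h$. By minimality, $y_j$ occurs in no other row of the sequence. Also $a_{e_j}\in H_1$ for $j>1$, and $a_{e_j}\in H_2$ for $j<h$.

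Up to scaling, exactly one nontrivial combination of these rows cancels $y_1,\dots,y_{h-1}$, and all its coefficients are nonzero. Cancel the remaining coordinates of $y$ by unit rows. The resulting dependency has minimal support, and its circuit form lies outside $H_1\cup H_2$. This proves the claim.

It follows that the circuit forms of the block lie all in $C$ or all in $D$. In the first case, let $v_1,\dots,v_k$ be a basis chosen among them. In the second case, we show that they are, up to sign,

$$\{v_i-v_j:\ 0\le j<i\le k\},\qquad v_0=0,\quad v_1,\dots,v_k\text{ independent}. \tag{14}$$

Call the forms $v_i-v_j$, $i\ne j$, *roots*. Suppose that a nonzero form $r$ in their span has coordinates in $\{0,\pm1\}$ in every basis of roots. Then $r$ is a root. Indeed, write $r=\sum_{i=0}^k\alpha_iv_i$ with $\sum_i\alpha_i=0$. Bases of roots correspond to spanning trees on $\{0,\dots,k\}$. For a nonempty proper subset $J$, a tree with just one edge leaving $J$ has $\pm\sum_{i\in J}\alpha_i$ as a coordinate. All these sums thus lie in $\{0,\pm1\}$, which forces $r$ to be a root.

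Now add the non-unit rows one at a time, keeping $E$ connected. Assume (14) before an addition, starting with $k=0$. By (13) and the preceding observation, no new circuit form appears in the old span.

If the span grows, its dimension grows by one. By (13) and the same observation, the circuit forms outside the old span can be signed so that any two differ by a root. Call this signed set $P$. By the covering claim, $P$ spans the new space, so $|P|\ge k+1$.

Fix $p\in P$. Two roots $v_i-v_j$ and $v_{i'}-v_{j'}$ can differ by a root only if $i=i'$ or $j=j'$. Hence the roots in $P-p$ all have the same first index or all have the same second index. After changing the sign of $P$ if necessary, we obtain, for some $i$,

$$P=\{p+v_i-v_j:\ 0\le j\le k\}.$$

Setting $v_{k+1}=p+v_i$ completes the induction.

*Step 4: the value function of a block.* Put $M=(v_1,\dots,v_k)$. By (U), $M(\Gamma)$ is $\mathbb R^k$ in the first case and $\mathbb Z^k$ in the second. The $v_i$ span the forms $a_e$, so the value function of the block has the form $\psi(Mx)$.

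Let $\bar\psi(w)$ be the infimum of the block cost over the convex hull of its mixed-integer solutions $(x,y)$, subject to $Mx=w$. By Lemma 2.1, $\bar\psi$ is a polyhedral convex minorant of $\psi$. It is proper, since a recession direction of negative cost with $Mx=0$ would prevent $V$ from being finite anywhere.

Let $q$ be a linear function such that $\bar\psi-q$ attains its minimum, on a set $N$. Then $N=M(\operatorname{conv}Z)$, where $Z$ is the contact set on which $(\psi-q)\circ M$ is minimal. Let $F\subseteq\mathbb R^k$ be an affine space given by equations as in (U), written in the coordinates $w=Mx$. By (12) and Step 2,

$$N\cap F\ne\emptyset\quad\Longrightarrow\quad N\cap F\text{ contains a point of }M(\Gamma)\text{ where }\psi=\bar\psi. \tag{15}$$

Take for $F$ a single point of $M(\Gamma)\cap\operatorname{dom}\bar\psi$, and for $q$ a subgradient there. We obtain $\psi=\bar\psi$ on $M(\Gamma)$. This proves (i) in the first case.

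In the second case, let $w,w'\in\operatorname{dom}\psi$, and let $w^-,w^+$ be their midpoint rounded down and up. If $w^-=w^+$, then (4) follows from convexity. Otherwise, by (14), the line $F$ through $w^-$ and $w^+$ is given by equations as in (U).

Consider a breakpoint of $\bar\psi|_F$ or an endpoint of its domain. By the subdifferential sum rule for polyhedral functions, it is the only point of $N\cap F$ for a suitable $q$. By (15) it is integer. Since $\bar\psi$ is finite at the midpoint, it is finite and affine on $[w^-,w^+]$. Thus

$$\psi(w^-)+\psi(w^+)=2\bar\psi\Big(\frac{w+w'}2\Big)\le\psi(w)+\psi(w').$$

This is (4), and proves (ii). □

Finally, consider the loosely coupled systems of [6]. Their variables are divided among locations. A local row involves only one location, and a coupling row involves only one stage.

**Corollary 7.2** *Assume that every coordinate form is a row. Suppose that a coupling row of stage $t$ contains decisions $y_1,y_2,y_3$ of three different locations. Suppose that each $y_i$ occurs in a local row of stage $t$ whose part $a_i$ in the earlier decisions is nonzero. If $a_1$ involves only integer variables, then scenario decomposition is not exact.*

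**Proof:** For a nonempty set $J\subseteq\{1,2,3\}$, cancel the decisions $y_i$, $i\in J$, from the coupling row by the corresponding local rows. Cancel the remaining decisions of stage $t$ by unit rows. This gives the circuit forms $\sum_{i\in J}\gamma_ia_i$, with fixed $\gamma_i\ne0$. They are seven pairwise nonproportional forms in a space of dimension three.

If scenario decomposition were exact, their block would satisfy (14), because $a_1\in D$. But a subspace of dimension three contains at most six of the forms (14), since a simple graph of rank three has at most six edges. □

## References

[1] J.R. Birge and M.A.H. Dempster: Stochastic programming approaches to stochastic scheduling, *Journal of Global Optimization* 9 (1996), 417–451.

[2] N. Buchbinder, J. Naor and D. Wajc: Lossless online rounding for online bipartite matching (despite its impossibility), in: *Proceedings of the ACM-SIAM Symposium on Discrete Algorithms*, 2023.

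[3] C. Carøe and R. Schultz: Dual decomposition in stochastic integer programming, *Operations Research Letters* 24 (1999), 37–45.

[4] D. Cifuentes, S.S. Dey and J. Xu: Lagrangian dual for integer optimization with zero duality gap that admits decomposition, arXiv:2411.12085.

[5] V.I. Danilov and G.A. Koshevoy: Discrete convexity and unimodularity I, *Advances in Mathematics* 189 (2004), 301–324.

[6] D. Dentcheva and W. Römisch: Duality gaps in nonconvex stochastic optimization, *Mathematical Programming* 101 (2004), 515–535.

[7] S.S. Dey, M. Molinaro and J. Xu: Probabilistic analysis of dual decomposition on random two-stage stochastic binary packing programs, arXiv:2604.23383.

[8] A.M. Geoffrion: Lagrangean relaxation for integer programming, *Mathematical Programming Study* 2 (1974), 82–114.

[9] M. Guignard and S. Kim: Lagrangean decomposition: a model yielding stronger Lagrangean bounds, *Mathematical Programming* 39 (1987), 215–228.

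[10] O. Günlük and Y. Pochet: Mixing mixed-integer inequalities, *Mathematical Programming* 90 (2001), 429–457.

[11] I. Heller: On linear systems with integral valued solutions, *Pacific Journal of Mathematics* 7 (1957), 1351–1364.

[12] A.J. Hoffman and J.B. Kruskal: Integral boundary points of convex polyhedra, in: *Linear Inequalities and Related Systems*, Princeton University Press, 1956, 223–246.

[13] N. Kong, A.J. Schaefer and S. Ahmed: Totally unimodular stochastic programs, *Mathematical Programming* 138 (2013), 1–13.

[14] R.R. Meyer: On the existence of optimal solutions to integer and mixed-integer programming problems, *Mathematical Programming* 7 (1974), 223–235.

[15] K. Murota: *Discrete Convex Analysis*, SIAM, Philadelphia 2003.

[16] S. Sen, J.L. Higle and J.R. Birge: Duality gaps in stochastic integer programming, *Journal of Global Optimization* 18 (2000), 189–194.

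[17] R. Sun, O.V. Shylo and A.J. Schaefer: Totally unimodular multistage stochastic programs, *Operations Research Letters* 43 (2015), 29–33.

[18] D.M. Topkis: Minimizing a submodular function on a lattice, *Operations Research* 26 (1978), 305–321.

[19] G.M. Ziegler: Binary supersolvable matroids and modular constructions, *Proceedings of the American Mathematical Society* 113 (1991), 817–829.

[20] P. Zipkin: On the structure of lost-sales inventory models, *Operations Research* 56 (2008), 937–944.
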